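# The Exact Threshold for Detecting Weak Dynamic Factors in High-Dimensional Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistent factor can be too weak to produce a separated principal component and still be visible through its serial dependence. We determine exactly when this happens in a Gaussian approximate factor model with an unknown, unstructured idiosyncratic covariance. The answer is governed by one explicit number $\chi$, for any fixed number of factors, general loadings, and $p/n$ tending to a positive constant or to infinity. If $\chi<1$, no test consistently distinguishes the data from a serially independent sample, and no estimator is correlated with a factor. If $\chi>1$, a single test that uses no model parameters is consistent, and a factor can be partly recovered. For AR(1) factors and $p/n\to\infty$, the critical strength is the principal component threshold multiplied by $\{(1-\rho^2)/(1+\rho^2)\}^{1/2}$.

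## 1 Introduction

Large macroeconomic and financial panels are often summarized by a few latent factors. Such a factor adds variance in one direction and, when it is persistent, makes that direction predictable. Both effects appear in the dynamic version of the approximate factor model of Chamberlain and Rothschild (1983),
$$
Y_t=B\eta_t+\epsilon_t,\qquad t=1,\dots,n,
$$
where $Y_t\in\mathbb R^p$, the $k$ factors $\eta_t$ are stationary, and the errors have covariance $\Sigma_e$.

Kim and Lee (2026) leave $\Sigma_e$ unstructured apart from bounds on its eigenvalues, and use a rotation-invariant prior. Their theory concerns serially independent factors whose strength is at least of order $p/n$. Their macroeconomic application uses AR(1) factors, finds only a moderate common component, and lies outside that theory. This raises a basic question. How weak can a persistent factor be before no method can find it, when $\Sigma_e$ cannot be estimated consistently?

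Phase transitions are known for particular methods. For principal components, see Baik et al. (2005), Bai and Yao (2012), Onatski (2012), Bykhovskaya et al. (2025) and Seo (2026). For the autocovariance method of Lam and Yao (2012), see Li et al. (2017). Impossibility results for all invariant tests were obtained by Onatski et al. (2013) and Johnstone and Onatski (2020), in independent-sample models whose likelihood ratio reduces to a contour integral. Aubin et al. (2019) found thresholds for correlated signals in white noise. With correlated noise, Dobriban (2017) optimized over linear spectral statistics. In a related additive model, Barbier et al. (2023) used the replica method and Dudeja et al. (2024) optimized over a class of iterative algorithms. We know of no sharp threshold over all procedures for dynamic factors with a general unknown $\Sigma_e$. The obstacle is that the likelihood ratio is a quotient of two full-rank integrals over the orthogonal group.

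This paper makes three contributions. First, we identify the threshold and prove that detection and recovery are impossible below it. Second, we attain it with one test whose null distribution is free of the covariance matrix. Third, we give a way to prove such lower bounds without evaluating the likelihood. Rotation invariance lets us replace the score by polynomials of higher degree that have the same conditional expectation, and the replacement reduces the variance geometrically when $\chi<1$.

Section 2 states the model and Section 3 constructs the test. Section 4 contains the main theorems, Section 5 evaluates the threshold, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Identification Target

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\circ$ for the entrywise product. For a measure $\sigma$, $\sigma(\alpha)=\int\alpha\,d\sigma$. The Cauchy transform of a measure $F$ is $\int(z-y)^{-1}F(dy)$. Two sequences of laws are mutually contiguous if they have the same sequences of events with probability tending to zero. Constants $C$ do not depend on $n$.

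### 2.2 Dynamic Approximate Factor Model

Let $k$ be fixed, $B\in\mathbb R^{p\times k}$ and $\Sigma_e\succ0$. We observe $Y=(Y_1,\dots,Y_n)$, where
$$
Y_t=B\eta_t+\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim}N_p(0,\Sigma_e). \tag{1}
$$
The factors are centered stationary Gaussian processes with unit variance, independent of each other and of the errors. The marginal covariance is $\Sigma=BB^T+\Sigma_e$.

Factor $a$ has path $\eta^a\in\mathbb R^n$, autocorrelation matrix $R_a$, and spectral density $f_a$, normalized to have average one on $[-\pi,\pi]$. Put $\Delta_a=R_a-I_n$, so that $\operatorname{tr}\Delta_a=0$, and
$$
\kappa_{ab}=\frac1{2\pi}\int_{-\pi}^{\pi}(f_a-1)(f_b-1)\,d\theta=\lim_n\frac1n\operatorname{tr}(\Delta_a\Delta_b).
$$
For AR(1) factors with coefficients $\rho_a$, we have $\kappa_{ab}=2\rho_a\rho_b/(1-\rho_a\rho_b)$.

### 2.3 Unknown Idiosyncratic Covariance

*Detection* means testing (1) against
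$$
H_0:\ Y_1,\dots,Y_n\text{ are i.i.d. centered Gaussian with an arbitrary covariance.}
$$
*Recovery* means finding a unit vector whose inner product with some $\eta^a$ is of order $\sqrt n$.

A model that restricts only eigenvalues contains $(OB,O\Sigma_eO^T)$, for every orthogonal $O$, whenever it contains $(B,\Sigma_e)$. Let $O$ be Haar distributed and unobserved. Write $\bar P_n$ for the law of $OY$ under (1), and $\bar Q_n$ for its law when the $Y_t$ are i.i.d. $N_p(0,\Sigma)$. Every rotation-invariant prior gives a mixture of such laws.

Our lower bounds allow the statistician to know everything except $O$. They therefore hold also in the minimax sense. Under $\bar P_n$ and $\bar Q_n$, the Gram matrix $G=Y^TY$ is sufficient.

## 3 Test Construction and Computation

The statistic alternates a filter over time with a filter over principal components.

1. Compute orthonormal eigenvectors $q_1,\dots,q_n$ of $G$, in increasing order of eigenvalue. Within a multiple eigenspace, choose the basis uniformly at random.
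2. Let $J$ be the $n\times n$ matrix with $1/2$ on its first off-diagonals and zero elsewhere. Choose polynomials $\phi_1,\dots,\phi_k$ with $\int_0^\pi\phi_a(\cos\theta)\,d\theta=0$.
3. Choose a polynomial $\beta$ with symmetric $k\times k$ coefficients and $\int_0^1\beta=0$. Put $\beta_{ab}[G]=\sum_l\beta_{ab}(l/n)\,q_lq_l^T$.
4. For an integer $j\ge1$, compute $\|N^j\|$, where $N$ is the $kn\times kn$ matrix with blocks $\phi_a(J)\beta_{ab}[G]$.

Under $H_0$ the eigenvectors are Haar distributed up to signs. The joint null law of these statistics therefore depends on neither $p$ nor the covariance. Appendix C.2 shows that $\|N^j\|$ converges in probability under $H_0$ to a constant $c(\phi,\beta,j)$, and bounds this constant.

Enumerate all choices $(k,\phi,\beta,j)$ with rational coefficients. The test rejects if
$$
\|N^j\|>c(\phi,\beta,j)+1 \tag{2}
$$
for one of the first $m_n$ choices. We fix $m_n\to\infty$ so slowly that the null rejection probability tends to zero and the number of arithmetic operations is polynomial in $n$ and $p$. This choice involves no model parameter.

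## 4 Theoretical Results

Let $(\tau_i,\xi_i)$ be the eigenpairs of $\Sigma$. Define a scalar measure and a $k\times k$ matrix-valued measure by
$$
\sigma_n=\frac1n\sum_{i=1}^p\tau_i^2\,\delta_{\tau_i},\qquad
\nu_n=\sum_{i=1}^p\frac{B^T\xi_i\xi_i^TB}{\tau_i}\,\delta_{\tau_i}.
$$
The problem is invariant under rescaling of $Y$. We assume that the following conditions hold after a deterministic rescaling, which may depend on $n$.

- **A1.** $\sigma_n$ converges weakly to a finite nonzero measure $\sigma$.
- **A2.** $\nu_n$ converges weakly to $\nu$, and $\Theta=\nu(\mathbb R)=\lim B^T\Sigma^{-1}B$ is positive definite.
- **A3.** All $\tau_i$ lie in a fixed compact set $K\subset[0,\infty)$ on which
$$\Phi(x):=\int|x-\tau|^{-2}\,\sigma(d\tau)>1.$$
The value $+\infty$ is allowed.
- **A4.** The $f_a$ are fixed, continuous and strictly positive.

Condition (A1) covers both $p/n\to c>0$ and $p/n\to\infty$. A spike $x$ produces a separated principal component when $\Phi(x)<1$ (Bai and Yao, 2012). Thus (A3) describes the regime below the principal component transition. No relation between the loadings and the eigenvectors of $\Sigma_e$ is imposed.

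**Lemma 4.1.** *For $\operatorname{Im}z\ge0$ there is a unique $\omega=\omega(z)$ such that*
$$
z=\omega+\int\frac{\sigma(d\tau)}{\omega-\tau},\qquad \operatorname{Im}\omega\ge0,\qquad\Phi(\omega)\le1 .
$$
*The function $1/\omega$ is the Cauchy transform of a probability measure $F$. The function*
$$
W(y)=\int\Big(\frac{|\omega(y)|^2}{|\omega(y)-x|^2}-1\Big)\,\nu(dx),\qquad y\in\mathbb R,
$$
*is bounded and continuous, and $\int W\,dF=0$.*

Here $F$ is the limiting spectral distribution of the centered Gram matrix. The function $W$ measures how unevenly the factors are spread over the sample principal components. It is a form of the overlap function of Ledoit and Péché (2011).

Define a linear map on $k\times k$ matrices and its spectral radius:
$$
\mathcal M(\Gamma)=\kappa\circ\int W\,\Gamma\,W\,dF,\qquad \chi=\text{spectral radius of }\mathcal M. \tag{3}
$$
For one factor, $\chi=\kappa\int W^2dF$, where $\kappa$ is the sum of the squared autocorrelations over all nonzero lags.

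**Theorem 4.2.** *Assume (A1)–(A4) and $\chi<1$.*

*(i) $\bar P_n$ and $\bar Q_n$ are mutually contiguous. In particular, every test whose size tends to zero has power tending to zero under $\bar P_n$.*

*(ii) For every unit vector $\hat x$ computed from $OY$ and every $a\le k$,*
$$
n^{-1}\,\mathbb E(\hat x^T\eta^a)^2\le Cn^{-1/2}.
$$

There is no computational restriction in Theorem 4.2. The next theorem shows that its condition is sharp, and that ignorance of the spectrum, the dynamics and the number of factors does not move the detection threshold.

**Theorem 4.3.** *Assume (A1)–(A4) and $\chi>1$.*

*(i) The power of the test (2) tends to one.*

*(ii) There is a list of boundedly many unit vectors, computed from $G$ in polynomial time by a rule depending only on $(\sigma,\nu,f_1,\dots,f_k)$, such that for some $c>0$*
$$
\mathbb P\Big(\max_{\hat x\text{ in the list}}\ \max_{a\le k}|\hat x^T\eta^a|\ge c\sqrt n\Big)\to1 .
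$$

A random member of the list satisfies $\liminf n^{-1}\sum_a\mathbb E(\hat x^T\eta^a)^2>0$. Detection and recovery therefore have the same threshold.

## 5 Explicit Thresholds

Write $B=\mathrm U\Lambda^{1/2}$, where $\mathrm U$ has orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Case (a) below, with AR(1) factors, is the dynamic specification of Kim and Lee (2026) in their asymptotic regime.

**Corollary 5.1.** *Assume (A4), and suppose that either*

*(a) $p/n\to\infty$ and $b_0I_p\preceq\Sigma_e\preceq b_1I_p$ for fixed $0<b_0\le b_1$, or*

*(b) $p/n\to c\in(0,\infty)$ and $\Sigma_e=I_p$.*

*If $n\lambda_a^2/\operatorname{tr}\Sigma_e^2\to\gamma_a\in(0,1)$ for each $a$, then (A1)–(A3) hold and*
$$
\chi=\max_a\frac{\kappa_{aa}\gamma_a}{1-\gamma_a}.
$$

For an AR(1) factor the critical strength is therefore
$$
\lambda^*=\sqrt{\frac{\operatorname{tr}\Sigma_e^2}{n}\cdot\frac{1-\rho^2}{1+\rho^2}} .
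$$
Principal components need $\lambda>(\operatorname{tr}\Sigma_e^2/n)^{1/2}$. At $\rho=0.9$, a factor with one third of that strength is detectable.

When $p/n$ is bounded and $\Sigma_e$ is not spherical, $\chi$ depends on the whole spectrum and on the position of the loadings. There is still a simple sufficient condition.

**Corollary 5.2.** *Assume (A1)–(A4), $k=1$ and $p/n\to c<1$. Then $\chi\ge\kappa\,\Theta^2(1-c)/c$.*

## 6 Conclusion

Below the principal component transition, weak dynamic factors can be found when $\chi>1$ and cannot be found when $\chi<1$. The results assume Gaussian data, serially independent errors and a fixed number of factors, and they do not cover $\chi=1$. The test is designed to attain the threshold, and we have not studied its finite-sample power. The smallest estimation error above the threshold remains to be determined.

# Appendix

Conditions (A1)–(A4) are in force, and we use coordinates in which $\Sigma$ is diagonal. Put
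$$
X=\Sigma^{-1/2}Y,\qquad V=(v_1,\dots,v_k)=\Sigma^{-1/2}B,\qquad \Theta_n=V^TV\preceq I_k .
$$
Let $V_0=V\Theta_n^{-1/2}$ and $\Pi=V_0V_0^T$. Then $G=X^T\Sigma X$, and $X$ has covariance operator $\mathcal C_1$, where
$$
\mathcal C_s(Z)=Z+s\sum_av_av_a^TZ\Delta_a,\qquad 0\le s\le1 .
$$
By (A4) and $VV^T\preceq I_p$, these operators and their inverses are uniformly bounded.

## A Asymptotic properties of the Gram matrix

The function $\Phi$ is lower semicontinuous on $\mathbb C$, so we can fix $t_0<1$ with $t_0\min_K\Phi>1$. Lemma 4.1 is the case $t=1$ of the following lemma.

**Lemma A.1.** *Let $t\in[t_0,1]$ and $z_t(\omega)=\omega+t\int(\omega-\tau)^{-1}\sigma(d\tau)$.*

*(a) For $\operatorname{Im}z\ge0$, the equation $z_t(\omega)=z$ has a unique solution $\omega_t(z)$ with $\operatorname{Im}\omega\ge0$ and $t\Phi(\omega)\le1$. It is continuous in $(t,z)$.*

*(b) The function $1/\omega_t$ is the Cauchy transform of a probability measure $F_t$. For $x\in K$, the function $w_{t,x}(y)=|\omega_t(y)|^2/|\omega_t(y)-x|^2$ is bounded and jointly continuous, and vanishes at atoms of $F_t$. The measure $w_{t,x}\,dF_t$ is a probability measure with Cauchy transform $1/(\omega_t-x)$.*

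*(c) Let $\mathcal F_t=\bigoplus_{d\ge1}L^2((t\sigma)^{\otimes d})$. For $t\Phi(\omega)<1$, put $\mathbf e_\omega=\sum_{d\ge1}\{(\omega-\tau)^{-1}\}^{\otimes d}\in\mathcal F_t$. There is a linear isometry $\iota$ from the closed span of the $\mathbf e_\omega$ onto the mean-zero subspace of $L^2(F_t)$, and*
$$
\int(\iota\mathbf e_\omega)(w_{t,x}-1)\,dF_t=\frac{x}{\omega-x},\qquad x\in K. \tag{4}
$$

*Proof.* (a) For $\operatorname{Im}z>0$, a solution is the subordination function for the free convolution of $\sigma/\sigma(\mathbb R)$ with a semicircle law of variance $t\sigma(\mathbb R)$ (Biane, 1997). It is analytic and maps the upper half-plane into itself. Taking imaginary parts gives $t\Phi(\omega)<1$.

Two distinct solutions would satisfy $t\int(\omega-\tau)^{-1}(\omega'-\tau)^{-1}d\sigma=1$. Equality in Cauchy–Schwarz then forces $\omega'=\bar\omega$, hence $\omega'=\omega$.

Every solution satisfies $|\omega-z|^2\le\sigma(\mathbb R)$. A limit of solutions is a solution, by Fatou's lemma and boundedness of $(\omega-\tau)^{-1}$ in $L^2(\sigma)$. This gives existence for real $z$ and joint continuity.

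(b) For real $x$, the function $1/(\omega_t-x)$ maps the upper half-plane to the lower one and is asymptotic to $1/z$. It is therefore the Cauchy transform of a probability measure. The closed set $\{t_0\Phi\le1\}$ has positive distance from $K$, which gives boundedness and continuity of $w_{t,x}$. Stieltjes inversion applied to
$$
\operatorname{Im}\frac1{\omega-x}=\frac{|\omega|^2}{|\omega-x|^2}\operatorname{Im}\frac1\omega
$$
identifies the density. At an atom of $F_t$ the Cauchy transform is unbounded, so $\omega_t=0$ there.

(c) For nonreal $\omega$, put $(\iota\mathbf e_\omega)(y)=\omega/(z_t(\omega)-y)-1$. This has mean zero, and (4) follows from (b). With $m=t\int(\omega-\tau)^{-1}(\omega'-\tau)^{-1}d\sigma$, partial fractions give
$$
\int(\iota\mathbf e_\omega)(\iota\mathbf e_{\omega'})\,dF_t=\frac{\omega-\omega'}{z_t(\omega)-z_t(\omega')}-1=\frac m{1-m}. \tag{5}
$$
This is the bilinear pairing of $\mathbf e_\omega$ and $\mathbf e_{\omega'}$. Replacing $\omega'$ by $\bar\omega'$ shows that $\iota$ is isometric. It is onto because a measure is determined by its Cauchy transform. Real $\omega$ are covered by continuity of $\omega\mapsto\mathbf e_\omega$. ∎

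Write $V_0^TX=Te^T$, where $T\succ0$ is $k\times k$ and $e$ is $n\times k$ with orthonormal columns. Then
$$
X=V_0Te^T+(I-\Pi)X,
$$
and the last term is white Gaussian noise on the range of $I-\Pi$, independent of $(T,e)$. Since $\operatorname{tr}\Delta_a=0$, we have $T/\sqrt n\to I_k$ in probability.

Let $e'$ be an independent uniform $k$-frame. Let $O_*=O_*(e,e')$ be an orthogonal matrix that maps $e$ to $e'$ and fixes the orthogonal complement of their span. The law of $XO_*^T$ is invariant under right rotations. Hence
$$
\text{the vectors }O_*q_l\text{ have, up to signs, the null law of the }q_l. \tag{6}
$$

**Lemma A.2.** *For $\phi,\beta$ as in Section 3, in probability,*
$$
e^T\phi_b(J)e\to\Theta^{1/2}\operatorname{diag}_a(\tilde\kappa_{ba})\,\Theta^{1/2},\qquad
\tilde\kappa_{ba}=\frac1{2\pi}\int_{-\pi}^\pi\phi_b(\cos\theta)(f_a-1)\,d\theta,
$$
$$
\Theta^{1/2}e^T\beta_{bb'}[G]\,e\,\Theta^{1/2}\to\int_0^1\beta_{bb'}(u)\,W(F^{-1}(u))\,du .
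$$

*Proof.* The entries of $n^{-1}V_0^TX\phi_b(J)X^TV_0$ are Gaussian quadratic forms with variance $O(1/n)$. Up to a bounded matrix of bounded rank, $\phi_b(J)$ is Toeplitz with symbol $\phi_b(\cos\theta)$. Computing the mean gives the first limit.

For the second limit, suppose first that $X$ is white, with rows $x_i$. Fix $z$ with $\operatorname{Im}z>0$ and put
$$
H=\frac{G-(\operatorname{tr}\Sigma)I_n}{n},\qquad \mathsf R=(z-H)^{-1},\qquad \bar g=\frac{\mathbb E\operatorname{tr}\mathsf R}{n},\qquad m_i=\frac{\mathbb E\,x_i^T\mathsf Rx_i}{n}.
$$
By (A1) and (A3), $\|\Sigma X\|=O(\sqrt n)$ in every $L^q$. The Gaussian Poincaré inequality then gives $\operatorname{Var}(n^{-1}\operatorname{tr}\mathsf R)=O(n^{-2})$. It also gives variance $O(1/n)$ for the entries of $n^{-1}V^TX\mathsf RX^TV$. Integration by parts yields
$$
\mathbb E\,x_i^T\mathsf Rx_i=\mathbb E\operatorname{tr}\mathsf R+\frac{\tau_i}n\mathbb E\big[\operatorname{tr}\mathsf R\cdot x_i^T\mathsf Rx_i+x_i^T\mathsf R^2x_i\big].
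$$
Consequently
$$
m_i-\bar g=\tau_i\{\bar gm_i+O(1/n)\},\qquad z\bar g-1=\frac1n\sum_i\tau_i(m_i-\bar g).
$$
Put $\omega_n=1/\bar g$. Then $\operatorname{Im}\omega_n\ge\operatorname{Im}z$, and $\omega_n$ is bounded because $n^{-1}\mathbb E\operatorname{tr}H^2$ is bounded. Thus
$$
m_i=\frac1{\omega_n-\tau_i}+O(1/n),\qquad z=\omega_n+\int\frac{d\sigma_n}{\omega_n-\tau}+O(1/n),
$$
and $\omega_n\to\omega(z)$. Sign symmetry gives $\mathbb E\,x_i^T\mathsf Rx_j=0$ for $i\ne j$. It follows that the spectral distribution of $H$ tends to $F$. It also follows that the matrix spectral measure of $H$ at $e\Theta^{1/2}$ tends to $(W+\Theta)\,dF$.

Under (1), $XO_*^T$ becomes white when $T$ is replaced by the square root of an independent Wishart$_k(n,I_k)$ matrix. This changes $T$ by $o_P(\sqrt n)$, and so changes $O_*HO_*^T$ by $o_P(1)$ in norm. Both limits therefore persist.

By Lemma A.1(b), $(W+\Theta)\,dF$ has no atoms. Monotonicity then gives
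$$
\sum_{l\le un}\Theta^{1/2}e^Tq_lq_l^Te\,\Theta^{1/2}\to\int_0^u\{W(F^{-1}(u'))+\Theta\}\,du'
$$
for every $u\in[0,1]$. Integrate $\beta_{bb'}$ against these measures and use $\int\beta=0$. ∎

## B Lemmas on conditional expectation

Let $P_s$ be the law of $X$ with covariance $\mathcal C_s$. Thus $P_0$ is the serially independent model and $P_1$ is (1). All bounds below are uniform in $s$.

For a polynomial $h$ in a $p\times n$ matrix variable $Z$, let $h^\diamond(X)$ be the Hermite polynomial defined by
$$
\mathbb E_s[h(\partial)f]=\mathbb E_s[h^\diamond f]\qquad\text{for all test functions }f .
$$
Put $\langle h,h'\rangle_*=\mathbb E_s[h^\diamond h'^\diamond]$. In the variables $\mathcal C_s^{1/2}Z$, monomials are orthogonal, and the monomial with multi-index $m$ has squared norm $m!$. For vector or matrix polynomials, we sum over entries. Write
$$
h\sim h'\quad\text{if}\quad\mathbb E_s[(h-h')^\diamond\mid G]=0 .
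$$
Equivalently, $\mathbb E_s[(h-h')(\partial)f]=0$ for every smooth, compactly supported function $f$ of $G$.

Let $z_i\in\mathbb R^n$ be the rows of $Z$, let $\nabla_i$ be the gradient in row $i$, and put $\zeta_a=Z^Tv_a$. For a polynomial $\alpha$ in $\tau$, define
$$
A_\alpha=n^{-1}\Sigma\,\alpha(\Sigma),\qquad L(\alpha)=Z^TA_\alpha Z .
$$
Then $\|A_\alpha\|=O(1/n)$ and $\operatorname{tr}(A_\alpha A_{\alpha'})=\sigma_n(\alpha\alpha')/n$. Below, $g$ and $g'$ are $\mathbb R^n$-valued polynomials, and constants may depend on $\sup_K|\alpha|$ and $\sup_K|\alpha'|$.

**Lemma B.1.** *For polynomials of degree at most $d\le n$, and $h_0$ of bounded degree,*
$$
\|\nabla h\|_*\le C\sqrt d\,\|h\|_*,\quad
\|\operatorname{tr}(Z^TM)\|_*\le C\sqrt{d+1}\,\|M\|_*,\quad
\|h_0h\|_*\le C(d+1)^C\|h_0\|_*\|h\|_*, \tag{7}
$$
$$
\|\operatorname{tr}(L(\alpha)M)\|_*\le C\sqrt{(d+1)/n}\;\|M\|_* . \tag{8}
$$
*For a deterministic $n\times n$ matrix $\Gamma$,*
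$$
\langle L(\alpha)g,\Gamma L(\alpha')g'\rangle_*=\frac{\operatorname{tr}\Gamma}n\,\sigma_n(\alpha\alpha')\,\langle g,g'\rangle_*+O\Big(\frac{d+1}n\|\Gamma\|\,\|g\|_*\|g'\|_*\Big). \tag{9}
$$

*Proof.* The first bound in (7) follows from the norms of monomials. The third follows from $\|hh'\|_*^2\le\binom{d+d'}d\|h\|_*^2\|h'\|_*^2$ for homogeneous polynomials, since symmetrizing a tensor does not increase its norm.

The adjoint of multiplication by an entry $Z_I$ is $D_I=(\mathcal C_s^{-1}\nabla)_I$. Hence
$$
\langle Z_Ih,Z_{I'}h'\rangle_*=(\mathcal C_s^{-1})_{II'}\langle h,h'\rangle_*+\langle D_{I'}h,D_Ih'\rangle_* .
$$
With Cauchy–Schwarz this gives the second bound in (7).

The operator $\mathcal C_s^{-1}-I$ is bounded and supported on $\operatorname{range}(\Pi)\otimes\mathbb R^n$. The same identity therefore gives, for a $p\times p$ matrix $A$ and $\mathbb R^p$-valued polynomials $y,y'$ of degree at most $d+1$,
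$$
\langle Zg,AZg'\rangle_*=\operatorname{tr}A\,\langle g,g'\rangle_*+O\big((d+1)\|A\|\|g\|_*\|g'\|_*\big),
$$
$$
\langle Z^Ty,\Gamma Z^Ty'\rangle_*=\operatorname{tr}\Gamma\,\langle y,y'\rangle_*+\|\Gamma\|\,O\big(n\|\Pi y\|_*\|\Pi y'\|_*+(d+1)\|y\|_*\|y'\|_*\big).
$$
For $y=A_\alpha Zg$, the first formula gives $\|y\|_*^2\le C\|g\|_*^2/n$ and $\|\Pi y\|_*^2\le C(d+1)\|g\|_*^2/n^2$. The former bound, applied to the columns of $M$, proves (8). Substitution in the second formula proves (9). ∎

The next lemma contains two Schwinger–Dyson identities. For the use of such identities in orthogonal integrals, see Collins et al. (2009). Extend $L$ linearly to words by $L(\alpha_1\otimes\dots\otimes\alpha_d)=L(\alpha_1)\cdots L(\alpha_d)$, and put
$$
\mathsf r_n(\alpha,\alpha')=\alpha\otimes\tau\alpha'-\tau\alpha\otimes\alpha'+\sigma_n(\alpha')\alpha-\sigma_n(\alpha)\alpha' .
$$

**Lemma B.2.** *Let $g$ have degree at most $d\le n/2$, and write $A=A_\alpha$, $A'=A_{\alpha'}$.*

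*(a) If $\sigma_n(\alpha)=1$ and $u\in\mathbb R^p$, then*
$$
u^TZg\sim(\Sigma u)^TZL(\alpha)g-u^TZL(\tau\alpha)g+s\sum_b(u^T\Sigma v_b)\,\zeta_b^T\Delta_bL(\alpha)g+E_1+E_2. \tag{10}
$$
*Here, with $(\nabla_ug)_{tt'}=\sum_iu_i\,\partial g_t/\partial Z_{it'}$,*
$$
E_1=\operatorname{tr}\{L(\alpha)\nabla_{\Sigma u}g\}-s\sum_b(u^TZ\Delta_b\zeta_b)(v_b^T\Sigma AZg),
$$
*and $n^{1/2}\|E_1\|_*+n\|E_2\|_*\le C(d+1)^C|u|\,\|g\|_*$.*

*(b) If $g'$ has bounded degree, then $g'^TL(\mathsf r_n(\alpha,\alpha'))g\sim E_3+E_4$. Here*
$$
E_3=s\sum_b\Big[(v_b^T\Sigma AZg')(\zeta_b^T\Delta_bL(\alpha')g)-(\zeta_b^T\Delta_bL(\alpha)g')(v_b^T\Sigma A'Zg)\Big],
$$
*and $n\|E_3\|_*+n^{3/2}\|E_4\|_*\le C(d+1)^C\|g'\|_*\|g\|_*$.*

*Proof.* Every smooth function $f$ of $X^T\Sigma X$ satisfies $\tau_jx_j^T\nabla_if=\tau_ix_i^T\nabla_jf$. Apply $h(\partial)$ to this equation, take expectations and integrate by parts. For every polynomial $h$ we obtain
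$$
\tau_jz_i^T\Big(z_j+s\sum_bv_{jb}\Delta_b\zeta_b+\nabla_j\Big)h\ \sim\ \tau_iz_j^T\Big(z_i+s\sum_bv_{ib}\Delta_b\zeta_b+\nabla_i\Big)h. \tag{11}
$$

(a) Take $h=z_j^Tg$, multiply by $u_iA_{jj}$ and sum over $i,j$. On the left, the derivative of the factor $z_j$ gives $\sigma_n(\alpha)u^TZg$. The other terms give (10), with
$$
E_2=u^T\Sigma AZg-\sum_{j,t}\tau_jA_{jj}Z_{jt}\,u^TZ\nabla_jg_t .
$$
Bound the trace in $E_1$ by (8). Bound the remaining terms by (7), using $\|A\|=O(1/n)$ and $\|u^TZ\Delta_b\zeta_b\|_*\le C\sqrt n\,|u|$. For the last term of $E_2$, apply the middle bound in (7) twice.

(b) Take $h=(g'^Tz_i)(z_j^Tg)$, multiply by $A_{ii}A'_{jj}$ and sum. The terms containing $z_i^Tz_j$, together with the derivatives of the displayed factors $z_i,z_j$, give $g'^TL(\mathsf r_n)g$. The additional terms with $i=j$ cancel. The terms containing $\Delta_b$ give $E_3$, which is bounded by (7) and (9).

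What remains is the derivative of $M=g'g^T$. One half of it is
$$
\sum_{j,t'}\tau_jA'_{jj}Z_{jt'}\operatorname{tr}\{L(\alpha)M^{(j,t')}\},\qquad M^{(j,t')}_{tt''}=\partial M_{tt'}/\partial Z_{jt''},
$$
and the other half is symmetric. By (7) and (8), both have norm at most $C(d+1)^Cn^{-3/2}\|g'\|_*\|g\|_*$. ∎

We now choose the functions $\alpha$. For $x\in\mathbb C$, call $\alpha\in L^2(\sigma)$ *admissible at $x$* if
$$
\sigma(\alpha)=1,\qquad\|(x-\tau)\alpha\|_{L^2(\sigma)}<1 .
$$
If $\Phi(x)>1$, then $\alpha\propto(|x-\tau|^2+\varepsilon)^{-1}$ is admissible for small $\varepsilon$.

By polynomial approximation and compactness, $K$ is covered by finitely many intervals $(x_l-\delta_l,x_l+\delta_l)$ with real polynomials $\alpha_l$ such that
$$
\sigma(\alpha_l)=1,\qquad\|(x_l-\tau)\alpha_l\|_{L^2(\sigma)}+\delta_l\|\alpha_l\|_{L^2(\sigma)}<r<1. \tag{12}
$$
Take a continuous partition of unity $(\psi_l)$ on $K$ subordinate to this cover. Define
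$$
S_{ab}=\sum_l\sum_{j\ge0}\int x\,\psi_l(x)\;\alpha_l\otimes\{(x-\tau)\alpha_l\}^{\otimes j}\;\nu_{ab}(dx)\ \in\mathcal F_1 . \tag{13}
$$
Let $\mathsf r$ be $\mathsf r_n$ with $\sigma$ in place of $\sigma_n$. Let $\mathcal N$ be the span of all $w\otimes\mathsf r(\alpha,\alpha')\otimes w'$, where $\alpha,\alpha'$ are polynomials and $w,w'$ are possibly empty words in polynomials.

Iterating (10) will produce $S_{ab}$, and Lemma B.2(b) will let us subtract any element of $\mathcal N$. The next lemma shows that this gives the sharp constant.

**Lemma B.3.** *For all real numbers $(c_{ab})$,*
$$
\operatorname{dist}_{\mathcal F_1}\Big(\sum c_{ab}S_{ab},\ \mathcal N\Big)^2\le\int\Big(\sum c_{ab}W_{ab}\Big)^2dF .
$$

*Proof.* Fix a real unit vector $\ell\in\mathcal F_1$ orthogonal to $\mathcal N$. The $\ell^1$-sum of the complex spaces $L^2(\sigma^{\otimes d})$, $d\ge0$, is a Banach algebra under $\otimes$. Take its quotient by the closed ideal spanned by $\mathcal N$, and write $[\alpha]$ for the class of $\alpha$. Pairing with $\ell$ is a bounded functional on the quotient.

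**Step 1: an analytic function.** With $y=x-\tau$, the relation $\mathsf r(\alpha,\alpha')=0$ reads
$$
(\sigma(\alpha)-[y\alpha])\,[\alpha']=[\alpha]\,(\sigma(\alpha')-[y\alpha']). \tag{14}
$$
By density it holds for all $\alpha,\alpha'\in L^2(\sigma)$. If both are admissible at $x$, it gives
$$
U_x:=(1-[y\alpha])^{-1}[\alpha]=[\alpha'](1-[y\alpha'])^{-1}.
$$
Thus $U_x$ does not depend on the admissible choice, and it is analytic on the open set $\mathcal D=\{\Phi>1\}$. Put $\varphi(x)=\langle\ell,U_x\rangle$. By (13),
$$
\langle\ell,S_{ab}\rangle=\int x\varphi(x)\,\nu_{ab}(dx). \tag{15}
$$

**Step 2: recovering $\ell$ from $\varphi$.** For $x\notin K$, put $\hat\alpha(x)=\sigma(\alpha/y)$. In (14), take the first function admissible and the second equal to $\alpha/y$. This gives
$$
U_x[\alpha]=\hat\alpha(x)U_x-[\alpha/y],\qquad x\in\mathcal D\setminus K .
$$
By induction,
$$
U_x[\alpha_1]\cdots[\alpha_d]=\hat\alpha_1(x)\cdots\hat\alpha_d(x)\,U_x-E(x),
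$$
where $E$ is analytic off $K$ and equals $x^{-1}[\alpha_1]\cdots[\alpha_d]+O(x^{-2})$ at infinity.

Fix $t\in[t_0,1)$. The set $\{t\Phi\ge1\}$ contains $K$ and lies in $\mathcal D$. It is compact because $\Phi$ is continuous off $K$. Choose a cycle $\gamma$ in $\mathcal D\cap\{t\Phi<1\}$ with winding number one on this set and zero outside $\mathcal D$. The left side of the last display integrates to zero over $\gamma$, so
$$
[\alpha_1]\cdots[\alpha_d]=\frac1{2\pi i}\oint_\gamma\hat\alpha_1(\omega)\cdots\hat\alpha_d(\omega)\,U_\omega\,d\omega .
$$
Pairing with $\ell$ shows that
$$
\ell=\frac1{2\pi i}\oint_\gamma\varphi(\omega)\,\mathbf e_\omega\,d\omega
$$
in each degree, and hence in $\mathcal F_t$.

**Step 3: the bound.** By (4) and Cauchy's formula, $x\varphi(x)=\int(\iota\ell)(w_{t,x}-1)\,dF_t$ for $x\in K$. Put $W_t=\int(w_{t,x}-1)\,\nu(dx)$. Since $\|\iota\ell\|=\|\ell\|_{\mathcal F_t}\le1$, equation (15) gives
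$$
\Big\langle\ell,\sum c_{ab}S_{ab}\Big\rangle^2\le\int\Big(\sum c_{ab}W_{t,ab}\Big)^2dF_t .
$$
As $t\uparrow1$, Lemma A.1 gives $F_t\to F$ weakly and $W_t\to W$ boundedly and locally uniformly. Take this limit and then the supremum over $\ell$. ∎

A *word matrix* is a product of boundedly many factors, each an $L(\alpha)$ or a deterministic matrix of bounded norm. A *cycle* is the trace of a word matrix containing at least one $L(\alpha)$. A *path* is a polynomial $n^{-1/2}u^TZMZ^Tu'$, with $M$ a word matrix and $u,u'$ bounded. Related cycle statistics describe the likelihood ratio in white noise (Banerjee and Ma, 2018).

For $\vartheta>1$, put $\|h\|_\vartheta=\|h(\vartheta Z)\|_*$.

**Proposition B.4.** *Suppose $\chi<1$. There are $C$ and $\vartheta'>1$ such that, for large $n$, all $|u|,|u'|\le1$ and every $n\times n$ matrix $\Gamma$,*
$$
u^TZ\Gamma Z^Tu'\sim h\qquad\text{for some }h\text{ with}\qquad\|h\|_{\vartheta'}\le Cn^{-1/2}\|\Gamma\|_F .
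$$
*If $\|\Gamma\|$ is bounded and $d_0$ is fixed, the part of $h$ of degree at most $d_0$ is, up to $o(1)$ in $\|\cdot\|_*$, a linear combination of cycles and products of two paths. The number of terms and their coefficients are bounded.*

*Proof.* Put $j_n=\lceil\log^2n\rceil$. All degrees below are $O(\log^4n)$. We take $\vartheta$ close to one and $1<\vartheta'<\vartheta$. The errors in Lemma B.2 are linear in $g$ and shift degrees by a bounded amount. Their factors $(d+1)^C$ are therefore absorbed if we measure $g$ in $\|\cdot\|_\vartheta$ and the errors in $\|\cdot\|_{\vartheta'}$.

**Step 1: one reduction.** Split $u=\sum_l\psi_l(\Sigma)u$. On the $l$th piece use (10) with $\alpha=\alpha_l/\sigma_n(\alpha_l)$. Its first two terms equal
$$
u^TZL((x_l-\tau)\alpha)g+\{(\Sigma-x_l)u\}^TZL(\alpha)g .
$$
These have the original form, with vectors supported in the same spectral interval. By (9) and (12), the sum of the products $|u|\,\|g\|_\vartheta$ has decreased by the factor $r$.

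Repeat $j_n$ times, and include the remaining terms of the original form in the error. Then
$$
u^TZg\sim s\sum_b\zeta_b^T\Delta_bL(S_b^n(u))\,g+E,\qquad\|E\|_{\vartheta'}\le Cn^{-1/2}|u|\,\|g\|_\vartheta. \tag{16}
$$
Here $S_b^n(u)$ is (13) restricted to $j<j_n$, with $\alpha_l$ normalized as above and $\nu_{ab}$ replaced by $\sum_iu_iv_{ib}\delta_{\tau_i}$. Its $j$th term acts with operator norm at most $C|u|r^j$. For $u=v_a$ the replacing measure is $\nu_{n,ab}$. Hence each fixed term of $S^n_b(v_a)$ converges coefficientwise to the corresponding term of $S_{ba}$.

**Step 2: the sharp reduction.** By Lemma B.3, the Gram matrix of the projections of the $S_{ba}$ onto $\mathcal N^\perp$ is dominated by the Gram matrix of the $W_{ba}$ in $L^2(F)$. Given $\varepsilon>0$, we can therefore choose $N_{ba}\in\mathcal N$ and a length $j_0$, exceeding the lengths of their words, with two properties:

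- The finite combinations $T_{ba}=S_{ba}^{\le j_0}-N_{ba}$ satisfy $\operatorname{Gram}(T)\preceq\operatorname{Gram}(W)+\varepsilon I$.
- The terms of $L(S^n_b(v_a))$ of length above $j_0$ have total operator norm at most $\varepsilon$.

Let $N^n_{ba}$ be $N_{ba}$ with $\mathsf r_n$ in place of $\mathsf r$. Apply Lemma B.2(b) to each term of $\zeta_b^T\Delta_bL(N^n_{ba})g_a$. The vector $g'$ that occurs has bounded degree and norm $O(\sqrt n)$. Together with (16), this gives, for $g=(g_1,\dots,g_k)$,
$$
\sum_a\zeta_a^Tg_a\sim\sum_b\zeta_b^Tg_b^++E,\qquad
g_b^+=s\Delta_b\sum_aL\big(S^n_b(v_a)-N^n_{ba}\big)g_a, \tag{17}
$$
with $\|E\|_{\vartheta'}\le C_\varepsilon n^{-1/2}\|g\|_\vartheta$.

**Step 3: contraction.** Apply (16) with $g=\Gamma Z^Tu'$. This produces $\sum_a\zeta_a^Tg_a^{(0)}$ with $\|g^{(0)}\|_\vartheta\le C\|\Gamma\|_F$. Put $g^{(m+1)}=(g^{(m)})^+$, and let $\mathsf G_m$ be the $k\times k$ Gram matrix of $g^{(m)}$ in $\langle\cdot,\cdot\rangle_\vartheta$.

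For $m\ge1$, compute $\mathsf G_{m+1}$ by removing letters in pairs with (9). The first pair contributes the factor $\kappa_{bb'}+o(1)$. Two words of equal length $d\le j_0$ contribute $\vartheta^{4d}$ times their inner product in $\mathcal F_1$, times the corresponding entry of $\mathsf G_m$.

Two words of unequal length leave a term $\langle g_a^{(m)},L(\alpha)g''\rangle_\vartheta$. By (17), $g_a^{(m)}$ is a bounded sum of terms $\Delta_aL(\alpha')g'''$ with $\|g'''\|_\vartheta\le C_\varepsilon\|g^{(m-1)}\|_\vartheta$. Since $\operatorname{tr}\Delta_a=0$, formula (9) shows that this contribution is $o(1)\|g^{(m)}\|_\vartheta\|g^{(m-1)}\|_\vartheta$.

The ordering of Gram matrices in Step 2 is preserved by contraction against $\mathsf G_m\succeq0$ and by entrywise multiplication with $\kappa\succeq0$. Choose $\vartheta$ close to one after $\varepsilon$, and then take $n$ large. We obtain
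$$
\mathsf G_{m+1}\preceq\mathcal M(\mathsf G_m)+C\varepsilon\,(\operatorname{tr}\mathsf G_m+\operatorname{tr}\mathsf G_{m-1})\,I_k,
$$
with $C$ independent of $\varepsilon$.

Fix $\chi<\chi'<1$ and put $\mathsf G_*=\sum_{j\ge0}\chi'^{-j}\mathcal M^j(I_k)$. Then $\mathsf G_*\succeq I_k$ and $\mathcal M(\mathsf G_*)\preceq\chi'\mathsf G_*$. Let $y_m$ be the least number with $\mathsf G_m\preceq y_m\mathsf G_*$. It satisfies
$$
y_{m+1}\le\chi'y_m+C\varepsilon(y_m+y_{m-1}).
$$
For small fixed $\varepsilon$ this implies $\|g^{(m)}\|_\vartheta\le Cr_1^m\|\Gamma\|_F$ with $r_1<1$. Stop at $m=j_n$, and let $h$ be the sum of all errors and the last term. This proves the norm bound.

**Step 4: terms of bounded degree.** Every iteration raises the degree. Hence only boundedly many operations contribute to degrees at most $d_0$. In each of them, $g$ is a combination of word matrices applied to $Z^Tu'$, and $\|g\|_*=O(\sqrt n)$.

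The terms $E_2$ and $E_4$ are then $O(n^{-1/2})$. The term $E_3$ and the second part of $E_1$ are combinations of products of two paths.

In $\operatorname{tr}\{L(\alpha)\nabla_{\Sigma u}g\}$, differentiating the final factor $Z^Tu'$ gives a cycle. Differentiating a factor $L(\alpha')$ produces the vector $A_{\alpha'}\Sigma u$, of length $O(1/n)$. The result is $n^{-1/2}$ times a path, plus $n^{-1/2}$ times the product of a cycle and a path. Cycles and paths have bounded norm by Lemma B.1, so this is $o(1)$. ∎

**Lemma B.5.** *Let $h_n$ be a combination of boundedly many cycles and products of two paths, with bounded coefficients. For every $q\ge2$,*
$$
\limsup\|h_n^\diamond\|_{L^q}\le q\,\limsup\|h_n\|_* .
$$

*Proof.* The coefficient tensor of a cycle or path has one slot for each occurrence of $Z$. It is a tensor product of matrices linking consecutive slots, together with two end vectors for a path. The links are matrices $A_\alpha$ and bounded $n\times n$ matrices. Their Frobenius norms are $O(n^{-1/2})$ and $O(n^{1/2})$, respectively, and the bounds on their spectral norms are smaller by $n^{-1/2}$.

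Split the slots into two nonempty sets and view the tensor as a matrix. Its spectral norm is the product of the spectral norms of the crossing links and the Frobenius norms of the others, times the normalization and the lengths of the end vectors. At least one link crosses, so this norm is $O(n^{-1/2})$. Symmetrizing, and applying $\mathcal C_s^{-1/2}$ in each slot, preserve the bound. Hence all proper contractions of these tensors tend to zero.

We use the fourth moment theorem in the following form (Nourdin and Peccati, 2012, Chapters 5 and 6). Finitely many multiple Wiener integrals of fixed orders, with convergent covariances and vanishing proper self-contractions, converge jointly to a Gaussian vector.

By the product formula, two paths $h,h'$ satisfy
$$
(hh')^\diamond=h^\diamond h'^\diamond-\mathbb E\,h^\diamond h'^\diamond+o_{L^2}(1).
$$
Along subsequences, $h_n^\diamond$ therefore converges to a polynomial of degree at most two in Gaussian variables. Hypercontractivity gives convergence of all moments. It also bounds the $L^q$ norm of the limit by $q-1$ times its $L^2$ norm. ∎

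## C Proofs of the main results

### C.1 Proof of Theorem 4.2

(i) By sufficiency it is enough to consider tests $0\le\Psi_n(G)\le1$. Put $\pi_n(s)=\mathbb E_s\Psi_n$. The score of the family $P_s$ is $(\frac12\sum_a\zeta_a^T\Delta_a\zeta_a)^\diamond$. Since $\|\Delta_a\|_F=O(\sqrt n)$, Proposition B.4 gives
$$
\pi_n'(s)=\mathbb E_s[\Psi_nh^\diamond],\qquad\|h\|_{\vartheta'}\le C .
$$
In particular, the $\pi_n$ are uniformly Lipschitz.

Split $h$ at degree $d_0$. The upper part has norm at most $C\vartheta'^{-d_0}$. Lemma B.5 applies to the lower part along every sequence $s_n$. Hölder's inequality then gives, uniformly in $s$,
$$
|\pi_n'(s)|\le Cq\,\pi_n(s)^{1-1/q}+C\vartheta'^{-d_0}+o(1),
$$
with $C$ independent of $q$ and $d_0$.

Let $\pi$ be any uniform subsequential limit. Letting $d_0\to\infty$, we find $|\pi'|\le Cq\,\pi^{1-1/q}$ almost everywhere, for each $q\ge2$. Thus $\pi^{1/q}$ is $C$-Lipschitz. If $\pi(s_0)=0$, then $\pi(s)\le(C|s-s_0|)^q$ for all $q$, so $\pi$ vanishes within distance $1/C$ of $s_0$. Repeating this shows that $\pi$ vanishes on $[0,1]$. Hence $\pi_n(0)\to0$ if and only if $\pi_n(1)\to0$.

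(ii) Take $s=1$. Gaussian integration by parts in $\eta^a$ gives
$$
\mathbb E[\eta^a\eta^{aT}\mid G]-R_a=R_a\,\mathbb E[(\zeta_a\zeta_a^T)^\diamond\mid G]\,R_a .
$$
Apply Proposition B.4 to each entry of $\zeta_a\zeta_a^T$, with $\Gamma$ a matrix unit. Each of the $n^2$ conditional expectations has second moment at most $C/n$. Therefore
$$
\mathbb E\big\|\mathbb E[\eta^a\eta^{aT}\mid G]-R_a\big\|_F^2\le Cn .
$$
Given $G$, the matrix $OY$ is independent of $\eta^a$. Hence $\mathbb E(\hat x^T\eta^a)^2\le\|R_a\|+C\sqrt n$. ∎

### C.2 Proof of Theorem 4.3

**Step 1: the null limit.** We use strong asymptotic freeness (Fan et al., 2021). Suppose deterministic matrices converge both in moments and in the norms of all polynomials. Then the norm of each polynomial in these matrices and a normalized GOE matrix converges to its value in the reduced free product with a semicircular variable. The same holds for matrix coefficients, since injective $*$-homomorphisms are completely isometric.

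The matrices $J$ converge in this sense to an arcsine variable $\mathsf x$. Following Collins and Male (2014), realize the null vectors $q_l$ as the eigenvectors of a GOE matrix $M$. If $F_{sc}$ is the semicircle distribution function, then $\|\beta_{ab}[G]-\beta_{ab}(F_{sc}(M))\|\to0$. Hence
$$
\|N^j\|\to c(\phi,\beta,j)=\big\|\{\operatorname{diag}(\phi_a(\mathsf x))\,\beta(\mathsf y)\}^j\big\|,
$$
where $\mathsf y$ is uniform on $[0,1]$ and free from $\mathsf x$.

We bound this by the usual Haagerup argument; see Ricard and Xu (2006). On the free product Hilbert space, each centered factor is the sum of three operators, which create, preserve or annihilate the first letter. Once a factor has created or preserved a letter, the next factor, which belongs to the other algebra, can only create. The product of $2j$ factors thus has at most $4j+1$ terms. Each is a string of creations, at most one preserving factor, and a string of annihilations.

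Let $\kappa^\phi_{ab}=\mathbb E\phi_a(\mathsf x)\phi_b(\mathsf x)$. The squared norm of a string is at most the norm of the matrix obtained from $I_k$ by applying the maps $\Gamma\mapsto\kappa^\phi\circ\Gamma$ and $\Gamma\mapsto\int_0^1\beta\Gamma\beta$ alternately, once for each factor. Let $\chi_0$ be the spectral radius of their composition. For every $r_0>\sqrt{\chi_0}$ we obtain
$$
c(\phi,\beta,j)\le C(j+1)\,r_0^j, \tag{18}
$$
with $C$ independent of $j$.

**Step 2: factorization under the alternative.** Let $M_1,\dots,M_{2j}$ alternate between matrices $\phi_b(J)$ and $\beta_{bb'}[G]$. All are bounded and have trace $o(n)$. We claim that
$$
e^TM_1\cdots M_{2j}\,e=\prod_l(e^TM_le)+o_P(1). \tag{19}
$$
This is an instance of conditional freeness (Bożejko et al., 1996), and we prove it directly.

Let $Q$ be an independent Haar rotation of the orthogonal complement of $e$. Given $(T,e)$, replacing $q_l$ by $Qq_l$ does not change the law. Make this replacement, and insert $I=ee^T+(I-ee^T)$ between consecutive factors. Every term other than the product in (19) contains a factor with entries
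$$
x^TQ^{\pm1}M'_1Q^{\mp1}M'_2\cdots y .
$$
Here the powers of $Q$ alternate. The vectors and the matrices $M'_l$ are bounded and independent of $Q$, and $\operatorname{tr}M'_l=o(n)$.

Reveal $Q$ on one vector at a time, from the right. Suppose the current vector is asymptotically orthogonal to those on which the next matrix, $Q$ or $Q^{-1}$, is already known. Up to $o_P(1)$, its image then has a uniform direction independent of the past. After multiplication by $M'_l$, it is asymptotically orthogonal to all earlier vectors. Because $\operatorname{tr}M_l'=o(n)$, it is also asymptotically orthogonal to the image itself. The supposition therefore persists, and the last image is asymptotically orthogonal to $x$. This proves (19).

**Step 3: detection.** By (19) and Lemma A.2, the compression $(I_k\otimes e)^TN^j(I_k\otimes e)$ converges to the $j$th power of a matrix similar to the map
$$
\Gamma\mapsto\tilde\kappa\circ\int_0^1\beta(u)\,\Gamma\,W(F^{-1}(u))\,du .
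$$
If $\chi_1$ is its spectral radius, then $\|N^j\|\ge\chi_1^j-o_P(1)$.

Choose rational $\phi$ and $\beta$ so that $\phi_a(\cos\theta)$ approximates $f_a-1$ and $\beta$ approximates $W(F^{-1})$ in $L^2$. Both $\chi_0$ and $\chi_1$ are then close to $\chi$. Since $\chi>1$, we can arrange $\chi_1>r_0>\max(1,\sqrt{\chi_0})$. By (18), some fixed $j$ satisfies
$$
\chi_1^j>c(\phi,\beta,j)+2 .
$$
This choice is among the first $m_n$ for large $n$, which proves (i).

**Step 4: recovery.** Let $x$ be a leading unit right singular vector of $N^j$. Apply the $2j$ block factors of $N^j$ to $x$ one at a time. Let $\mathcal Y$ be the set of all $\mathbb R^n$-blocks of $x$ and of these partial products. It consists of boundedly many bounded vectors.

Let $N_*$ be $N$ with $q_l$ replaced by $O_*q_l$. By (6) and Step 3, $|N^jx-N_*^jx|\ge1$ with probability tending to one. The frame $e'$ is independent of $e$ and $\mathcal Y$, so it is asymptotically orthogonal to both. Since $O_*$ fixes the complement of $\operatorname{span}(e,e')$, telescoping gives
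$$
|N^jx-N_*^jx|\le C\max_{y\in\mathcal Y}|e^Ty|+o_P(1).
$$
With probability tending to one, therefore, $|v_b^TXy|\ge c\sqrt n$ for some $b$ and some $y\in\mathcal Y$.

Put $\mu^a=\mathbb E[\eta^a\mid X]$. Gaussian conditioning and the identity $I_k-\Theta_n=(I_k+B^T\Sigma_e^{-1}B)^{-1}$ give
$$
X^Tv_b=\sum_a\big\{(I_k-\Theta_n)_{ab}R_a^{-1}+\Theta_{n,ab}I_n\big\}\mu^a .
$$
So for some $a$, either $y$ or $R_a^{-1}y$ has inner product with $\mu^a$ at least $c'\sqrt n$ in absolute value. The residual $\eta^a-\mu^a$ is independent of $X$ and has bounded covariance. It changes these inner products by $O_P(1)$. The normalized nonzero vectors $y$ and $R_a^{-1}y$, for $y\in\mathcal Y$ and $a\le k$, form the required list. ∎

### C.3 Proofs of Corollaries 5.1 and 5.2

*Corollary 5.1.* In case (a), rescale so that $\operatorname{tr}\Sigma_e^2=n$. Then $\|\Sigma_e\|\to0$ and $\Theta_n\to I_k$. Put $(m,c)=(0,1)$ in case (a), and $m=1$ in case (b). Write $\lambda_a=\sqrt{c\gamma_a}$ for the limiting strengths. In both cases
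$$
\sigma=c\,\delta_m,\qquad\nu=\operatorname{diag}_a\Big(\frac{\lambda_a}{m+\lambda_a}\,\delta_{m+\lambda_a}\Big).
$$
Since $\Phi(x)=c/(x-m)^2$ and $\gamma_a<1$, condition (A3) holds for large $n$.

The matrix $W$ is diagonal. Put $\omega_a=m+c/\lambda_a$. By (4) and (5), both $W_{aa}$ and $\iota\mathbf e_{\omega_a}$ have pairing $\lambda_a/(\omega-m-\lambda_a)$ with every $\iota\mathbf e_\omega$. They are therefore equal, and
$$
\int W_{aa}W_{bb}\,dF=\frac{\lambda_a\lambda_b}{c-\lambda_a\lambda_b}.
$$
Thus $\mathcal M$ multiplies entry $(a,b)$ by $\kappa_{ab}\lambda_a\lambda_b/(c-\lambda_a\lambda_b)$. These multipliers form a positive semidefinite matrix, so the largest in absolute value lies on the diagonal. ∎

*Corollary 5.2.* The matrix $G$ has $n-p$ zero eigenvalues, so $F$ has an atom of mass at least $1-c$. By Lemma A.1(b), $W+\Theta$ vanishes there. Cauchy–Schwarz gives
$$
\Theta^2=\Big(\int(W+\Theta)\,dF\Big)^2\le c\Big(\int W^2dF+\Theta^2\Big),
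$$
which is the claim. ∎
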